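# Solving prefix-independent bipositional games from word comparisons in time $n^{o(\log n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic symmetric recursive algorithm that solves finite games of size $n$ in time $n^{O(\log n/\log\log n)}$, for every prefix-independent objective that is positional for both players, given an oracle that compares finite words.

## 1 Introduction

Parity and mean-payoff games have two features in common. The winner of a play does not depend on any finite prefix, and both players can win without memory [EM79, Zie98]. Many other objectives are prefix-independent and *bipositional* in this sense. They can be recognised on one-player games [GZ05], they are closely related to first-cycle games [AR17], and they include the energy objectives over arbitrary totally ordered groups [Koz22]. It is natural to ask how much of the algorithmic theory rests on these two features alone.

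Ohlmann [Ohl26] proposed a symmetric recursion for mean-payoff games, in the spirit of Zielonka's algorithm, which levels each subgame with its own potential. He suggested remembering potentials between calls and asked for a subexponential bound. Mean-payoff games have since been solved in quasipolynomial time [OAI26], following the corresponding results for parity games [CJKLS17, Par19]. They have then been solved in polynomial time by OpenAI's recursive price search (see [Com26, LXF26]). Both mean-payoff algorithms search a space of numerical potentials. For general objectives, the subexponential methods we know of in the literature are randomised [BV05, Koz20].

Numerical potentials need not exist in general. Take elements $a,b$ of a totally ordered group with $ab>ba$, and let $c=(ba)^{-1}$. Consider a directed triangle whose sides each consist of three parallel edges, coloured $a,b,c$. The three cycles that read a rotation of $abc$ are positive, and the three that read a rotation of $bac$ are not. Each triple uses every edge once, so no real weights reproduce these signs.

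We work instead with an order on finite words. Every prefix-independent bipositional objective has such a *word order* (Lemma 2). For an energy objective over a group, one simply compares products.

**Theorem 1.** *There is a deterministic algorithm with the following property. Let $\Omega$ be a prefix-independent bipositional objective. Given a game with $n$ vertices and edges in total, and an oracle for a word order of $\Omega$, the algorithm computes the winning regions and positional winning strategies in time $n^{O(\log n/\log\log n)}$. This includes the time to write the queries, and the constant does not depend on $\Omega$.*

The same bound therefore holds without an oracle whenever the word order is decidable in polynomial time. The algorithm uses no inverses, no midpoints and no binary search in the order. Its exponent is $o(\log n)$, which algorithms based on universal trees cannot achieve even for parity games [CDFJLP19]. We do not obtain polynomial time, and on mean-payoff games the algorithm is slower than the known ones.

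Several ideas are borrowed. Potential reductions come from [GKK88], and the plan of a symmetric recursion that reuses earlier work comes from [Ohl26]. Experts betting on tuples relative to a pivot, boosted masses and majorities over a history come from the price search, as described in [Com26, LXF26]. Lemma 4 adapts Hölder's argument [Höl01], and Lemma 6 follows the scaling pattern of Tardos [Tar85]. The new ingredients are promises labelled by words, which replace prices, a way to balance them without a global weight function, and the procedure that learns the words.

Section 2 gives background, Section 3 presents the algorithm and Section 4 proves it correct. Pseudocode, variants and a discussion follow in Sections 5 to 7.

## 2 Preliminaries and background

A game is a finite directed graph without sinks. Its vertex set $V$ is divided between Min and Max, and its edges have colours from a set $C$. Max wins a play if its sequence of colours lies in the objective $\Omega\subseteq C^\omega$. We assume that $\Omega$ is prefix-independent and bipositional. The latter means that in every game $V=S^+\uplus S^-$, where one positional strategy of Max wins from all of $S^+$ and one of Min wins from all of $S^-$. Logarithms are in base two.

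### Word orders

A nonempty word $u$ is *positive* if $u^\omega\in\Omega$. All other words, including the empty word $1$, are *negative*. By prefix-independence, $uv$ and $vu$ have the same sign. A *word order* is a total preorder $\le$ on $C^*$, with equivalence $\equiv$, such that:

- (O1) $u\le v$ implies $xuy\le xvy$;
- (O2) $u>1$ if and only if $u$ is positive;
- (O3) if $u^j\equiv u^{j+1}$ for some $j\ge1$, then $u\equiv u^2$.

**Lemma 2.** *Put $u\le v$ if, for every word $x$ such that $xu$ is positive, $xv$ is positive. This is a word order.*

*Proof.* A product of two words of the same sign has that sign. Otherwise a player choosing between two loops would need memory.

Suppose that $xu,yv$ are positive and $xv,yu$ are negative. Then $xuyv$ is positive and its rotation $(vx)(uy)$ is negative, which is impossible. So the preorder is total. Rotation gives (O1), and closure under products gives (O2).

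For (O3), suppose $u<u^2$, and choose $x$ with $xu\le1<xu^2$. Then $x^ju^j\le1<x^ju^{2j}$, so $u^j<u^{2j}$ and hence $u^j\not\equiv u^{j+1}$. The case $u>u^2$ is the same with the signs exchanged. ∎

Inserting a positive word anywhere in a word cannot lower it, and inserting a negative word cannot raise it. In particular, if all $u_iv_i$ are positive, then so is $u_1\cdots u_jv_j\cdots v_1$. We call this *nesting*.

We add two letters $\top$ and $\bot$. Words containing $\bot$ form a new least class, and are negative. The other words containing $\top$ form a new greatest class, and are positive. Invariance under rotation and (O1)–(O3) still hold, and the oracle extends trivially.

To *dualise* a statement, exchange the players, the two signs, and $\top$ with $\bot$. Also reverse the order and negate all weights and potentials. Our arguments use (O2) only through the following self-dual facts: positive words are $\ge1$, negative words are $\le1$, and every negative word is below every positive one.

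### Two-way graphs and weights

A *two-way graph* has *points* and *edges*. Each edge consists of two opposite arcs $a,\bar a$, labelled by words. Either both labels are nonempty, or both are empty and the edge is a *link*. We compare walks through their labels. The sign of an edge is the sign of $a\bar a$.

A *weight* $f$ assigns real numbers to arcs and is extended additively to walks. A *potential* $p$ assigns real numbers to points. For an arc $a$ from $\alpha$ to $\gamma$, its reduced weight is
$$f_p(a)=f(a)+p(\gamma)-p(\alpha).$$
Weights of the form $0_p$ are *coboundaries*. On a connected graph, they are the weights that vanish on all closed walks.

Let $H$ be connected and without links. A weight is *monotone* if $f(c)\le f(c')$ whenever $c\le c'$ are closed walks at the same point. A *positive marker* is a nonzero weight $g$ with values in $\{0,1\}$ such that:

1. a nonempty closed walk has $g>0$ if and only if it is positive and greatest among the closed walks at its base point;
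2. $g(a)\le g(W)$ whenever $a$ is an arc and $W\ge a$ is a nonempty walk with the same ends.

Negative markers are dual, with values in $\{0,-1\}$. Markers describe situations such as a top priority in a parity game.

A weight is *admissible* if it is monotone, or is a coboundary plus a positive multiple of a marker. If $H$ has links, we contract them. A weight on $H$ is then admissible if it is a coboundary plus an admissible weight of the contracted graph, extended by zero on the links.

**Lemma 3.** *Admissibility is preserved by restriction to connected subgraphs, and by pulling back along label-preserving homomorphisms. Let $f$ be admissible and let $a$ be an arc of a positive edge. The following statements and their duals hold.*

- *(a) Positive closed walks have $f\ge0$.*
- *(b) If $W\ge a$ is a walk with a nonempty label and the same ends as $a$, then $f(W)\ge f(a)$.*
- *(c) If $c\ge a\bar a$ is a closed walk at the tail of $a$, then $f(a\bar a)\le2f(c)$.*

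*Proof.* Everything is immediate for monotone weights; for (b), append $\bar a$.

The pullback of a positive marker is either zero or a positive marker. Indeed, if it is nonzero, a greatest closed walk of the new graph is at least a closed walk through a marked arc. It is therefore greatest in the old graph too.

For a positive marker, (a) is clear, (b) is condition 2, and (c) follows from condition 1. A negative marker vanishes on every arc of a positive closed walk, so all the quantities in (a)–(c) are zero. ∎

### Constraints and promises

For $0\le\varepsilon\le1/2$, the *cost* of an arc is
$$\kappa_f^\varepsilon(a)=(1-\varepsilon)\max\{f(a),-f(\bar a)\}+\varepsilon\min\{f(a),-f(\bar a)\}.$$
It is nonincreasing in $\varepsilon$ and 1-Lipschitz in $f$, and it changes under potentials as weights do. For an admissible weight and a positive edge, it equals $f(a)-\varepsilon f(a\bar a)$.

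A *constraint* is a distinguished arc. It is *satisfied with margin $\varepsilon$* by a weight $r$ if $\kappa^\varepsilon_r(a)\ge0$, and *tight* if equality holds. If it is satisfied and $\varepsilon>0$, the definition gives
$$\kappa_r^0(a)\ge\varepsilon\max\{|r(a)|,|r(\bar a)|\}. \tag{1}$$

A *Max-promise* $(\alpha,A,\gamma)$ is a positive edge with an arc labelled $A$ from $\alpha$ to $\gamma$, and that arc is a constraint. It should be read as "$\alpha\le A\cdot\gamma$". A *Min-promise* $(\alpha,A,\gamma)$ is a negative edge with such an arc, but its constraint is the opposite arc. Dualising reverses constraints.

The *ring* of a cyclic sequence of $l$ constraints is the two-way graph with $l$ distinct points joined in a cycle by copies of their edges. The sequence is *$\varepsilon$-sound* if $\sum\kappa_f^\varepsilon\ge0$ for every admissible weight $f$ on its ring. A set of promises is $\varepsilon$-sound if every closed walk of at most $n_0$ of its constraints is, where $n_0$ is fixed below.

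## 3 Presentation of the algorithm

### Informal overview

A call at depth $i$ holds $i+1$ copies of each vertex, called points, and a sound set of promises between them. It labels every point.

To do so, it repeatedly adds one more copy of the vertices, called a *probe*, and recurses. The promises involving the probe are chosen by experts. Each expert guesses the relative positions of a few vertices, using words from short lists. A flow computation balances the bets of Max's experts against those of Min's, so their total wealth never changes. Experts whose words agree with a winning strategy gain wealth unless the probe is already good. Hence most probes are good.

The lists cannot contain all paths. A word used at depth $i$ must stand for a product of several words used at depth $i+1$. An outer recursion learns these words. It records the intervals of the order in which promises often fall, and splits them.

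### Formal presentation

We may assume that $n$ is large, since bounded instances are solved by enumerating strategies. Set
$$b=\lceil(\log n)^{1/5}\rceil,\qquad k=b^2.$$
Let $D$ be the least odd integer with $(\sqrt b/2)^D>n$, so that $D=(10+o(1))\log n/\log\log n$. Let $T$ be the least odd integer $\ge\log^2n$. Put
$$n_0=n(D+1),\qquad \varepsilon_i=\frac{(16(k+1))^{-i}}{2n_0}.$$
We describe Max's part of each step. Min's part is dual and is performed at the same time.

**Lists.** For $1\le i\le D$ and $u,v\in V$, Max has a list $L_i(u,v)$ of nonempty words, which contains $\top$. The list $L_D(u,v)$ consists of $\top$ and the colours of the edges from $u$ to $v$.

For $i<D$, the *candidates* for $L_i(u,v)$ are the products $P_1\cdots P_j$ with $1\le j\le k+1$ and $P_l\in L_{i+1}(v_{l-1},v_l)$, where $v_0=u$ and $v_j=v$. For a word $P$ of a list, its *cell* is the set of words that are $\le P$ and greater than every list word below $P$.

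**The procedure $\mathsf{Search}(i,\Pi)$.** The points are the pairs $(v,l)$ with $v\in V$ and $0\le l\le i$, and $\Pi$ is an $\varepsilon_i$-sound set of promises between them. The procedure gives each point a label in $\{-1,0,1\}$.

Suppose first that $i=D$. Let $\alpha$ be a point over $u$. An edge $e$ from $u$ to $v$ is *Max-safe at $\alpha$* if, for a majority of $l\in\{1,\dots,D\}$, there is a Max-promise $(\alpha,A,(v,l))$ with $A\le e$. We label $\alpha$ with $1$ if $u$ belongs to Max and has a Max-safe edge, or belongs to Min and has only Max-safe edges. The label $-1$ is dual, and the two rules never conflict (Lemma 5). All other points get $0$.

Now suppose $i<D$. A *Max-expert* consists of:

- a point $\alpha$, over a vertex $s_0$;
- vertices $s_1,\dots,s_k$;
- words $P_{jl}\in L_{i+1}(s_j,s_l)$, for $0\le j\le k$ and $1\le l\le k$ with $j\ne l$.

Its *gadget* has private points $z_0,\dots,z_k$ and an arc labelled $P_{jl}$ from $z_j$ to $z_l$. We keep only the experts whose gadget has all simple cycles positive. Each expert $E$ starts with wealth $w_E=1$.

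We build a two-way graph $H$ from $\Pi$, the new points $y_v=(v,i+1)$, and all the gadgets. For each Max-expert we add the following.

- **Links**, with constraints from $z_0$ to $\alpha$ and from $z_j$ to $y_{s_j}$ for $j\ge1$.
- **Test arcs.** Take a Max-promise $(\alpha,A,\gamma)$ of $\Pi$ with $\gamma$ over $v$, an index $j\ge1$ and a word $P\in L_{i+1}(s_j,v)$. If every simple gadget path $\pi$ from $z_0$ to $z_j$ satisfies $\pi P\ge A$, add an arc labelled $P$ from $z_j$ to $\gamma$.
- **Opposite arcs.** A *circuit* is a simple cycle of the gadget, or a closed walk $\alpha\to z_0\to\dots\to z_j\to\gamma\to\alpha$ made of the link, a simple gadget path, a test arc and the opposite arc of the corresponding promise. All circuits are positive. For each gadget arc or test arc $a$, label $\bar a$ with the least word among $\top$ and the words $Q$ such that $aQ$ is a circuit read from $a$.

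The new edges are positive, and $a\bar a$ is at most every circuit read from $a$.

The constraints of $H$ are those of $\Pi$, with margin $\varepsilon=\varepsilon_i/2$, and the gadget arcs and links, with margin $\varepsilon'=\varepsilon/(4(k+1))$. Test arcs are not constraints.

We repeat the following steps $T$ times.

1. Apply Lemma 6, with $\xi=\varepsilon'/(8n_0)$, to maximise
$$\Phi(p)=\sum_{\text{Max-experts}}w_E\,(p(z_0)-p(\alpha))+\sum_{\text{Min-experts}}w_E\,(p(\alpha)-p(z_0)).$$
Also compute a basic optimal dual solution. This is a nonnegative flow on the tight constraints, whose net outflow at each point is its coefficient in $\Phi$.
2. No constraint enters a Max-gadget, so a flow of $w_E$ leaves it through its links. Let $x_{E,j}$ be the flow on the link at $z_j$. If $j\ge1$ and $x_{E,j}>0$, we say that $E$ *bets on* $j$.
3. Form $\Pi'$ by adding promises to $\Pi$. Each copies both labels of the corresponding edge of $H$.
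   - If $x_{E,0}>0$, add $(\alpha,P_{0j},y_{s_j})$ for all $j\ge1$.
   - If $E$ bets on $j$, add $(y_{s_j},P_{jl},y_{s_l})$ for all $l\ge1$ with $l\ne j$. Also add $(y_{s_j},P,\gamma)$ for every test arc from $z_j$ to $\gamma$ with label $P$.

   For each ordered pair of points, keep only one Max-promise, with the least word.
4. Call $\mathsf{Search}(i+1,\Pi')$, obtaining labels $\ell$. Add $\frac12\sum_{j\ge1}x_{E,j}\,\ell(y_{s_j})$ to the wealth of each Max-expert. For Min-experts, subtract this quantity.

Finally, label a point $1$ or $-1$ if a majority of the $T$ calls gave it that label, and $0$ otherwise.

**The procedure $\mathsf{Learn}(i)$.** A *run* is a call $\mathsf{Search}(0,\varnothing)$. The call $\mathsf{Learn}(0)$ performs one run.

For $i\ge1$, the call $\mathsf{Learn}(i)$ resets all lists $L_i$ to $\{\top\}$ and performs $n^3$ *rounds*. A round first calls $\mathsf{Learn}(i-1)$. A run *hits* a cell of $L_i(u,v)$ if one of its calls at depth $i$ receives a Max-promise, from a point over $u$ to a point over $v$, whose word lies in the cell. A cell is *heavy* if it is hit by at least an $n^{-3}$ fraction of the runs of the round.

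At the end of the round, for each heavy cell, consider the equivalence classes of candidates that lie in the cell and strictly below its top. If there are any, insert a candidate from the median class into the list.

The algorithm calls $\mathsf{Learn}(D-1)$. It assigns each vertex $v$ to Max or Min according to the majority label of $(v,0)$ over all runs.

## 4 Proofs for the main lemmas

We first show that every two-way graph has a nontrivial admissible weight, and that this weight is essentially unique.

**Lemma 4.** *Let $H$ be connected and without links, with at least one edge and at most $N$ points. One of the following holds.*

- *(a) There is a monotone weight $g$ that is not a coboundary. Every admissible weight is a coboundary plus a nonnegative multiple of $g$.*
- *(b) There is a marker $g$. Every monotone weight is a coboundary, and all markers have the same sign.*

*We can take $|g|\le2$ on arcs, and $|g(d)|\ge1$ for some closed walk $d$ of at most $2N$ arcs. We can determine the case, and compute $g$ within error $\eta$, in time polynomial in $1/\eta$ and the size of $H$ with its labels.*

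*Proof.* Suppose first that a marker exists, and let $c$ be a closed walk on which it is nonzero. Then $cwc\equiv c$ for every closed walk $w$ at the same point, including the empty one. So every monotone weight vanishes on closed walks. Markers of opposite signs cannot coexist, since a closed walk through arcs marked by both would have both signs.

Now fix a point $o$ and a spanning tree. Let $\pi_v$ be the tree walk from $o$ to $v$, and $\bar\pi_v$ its reverse. For an arc $a$ from $u$ to $v$, put $c_a=\pi_ua\bar\pi_v$. Each nonempty walk $\pi_v\bar\pi_v$ is one of the $c_a$.

Let $c^+$ and $c^-$ be the greatest and the least of the $c_a$. By duality, assume that $c^+c^-$ is positive, and put $d=c^+$. Then $c_a\le d$ for all $a$, and the walks $d$, $c_ad$ and $d_v=\bar\pi_vd\pi_v$ are positive.

**Case 1: $d<d^2$.** By (O3), the powers of $d$ increase strictly. Let $a$ go from $u$ to $v$. Appending $d_v$ gives $d^j\pi_ua\le d^{j+2}\pi_v$. Appending $\bar\pi_vd$ shows that each of the inequalities
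$$d^j\pi_ua\le d^i\pi_v,\qquad d^j\pi_v\le d^i\pi_v$$
implies $j\le i+2$. Thus, for a walk $z$ of $l$ arcs from $u$ to $v$ and for $j\ge3l$,
$$d^{j-3l}\pi_v\le d^j\pi_uz\le d^{j+2l}\pi_v.$$
The greatest $i$ with $d^{j+i}\pi_v\le d^j\pi_uz$ is therefore bounded, and it is nondecreasing in $j$. Let $h(z)$ be its eventual value. For large $j$,
$$d^{j+h(z)}\pi_v\le d^j\pi_uz\le d^{j+h(z)+1}\pi_v.$$
It follows that $0\le h(zz')-h(z)-h(z')\le4$. Also, $h$ is monotone on walks with the same ends.

For a closed walk $c$, define $\psi(c)=\lim_jh(c^j)/j$. This function is monotone and invariant under rotation, and $\psi(d)=1$. It is additive on closed walks $x,y$ at one point, because $(xy)^j$ lies between $x^jy^j$ and $y^jx^j$.

For $x$ from $o$ to $v$ and $y$ from $v$ to $o$, rotating $xy\pi_v\bar\pi_v$ into $(y\pi_v)(\bar\pi_vx)$ gives
$$\psi(xy)+\psi(\pi_v\bar\pi_v)=\psi(x\bar\pi_v)+\psi(\pi_vy).$$
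By induction on length, the weight $g(a)=\psi(c_a)-\psi(\pi_v\bar\pi_v)$, where $v$ is the head of $a$, agrees with $\psi$ on closed walks at $o$. It also agrees on closed walks $c$ at $v$, since $\psi(\pi_vc\bar\pi_v)=\psi(c)+\psi(\pi_v\bar\pi_v)$.

We have $1\le c_ad\le d^2$, so $|g|\le2$. Locating $(c_ad)^j$ among the powers of $d$ determines $\psi(c_a)$ within $1/j$. The same comparisons force $f(c_a)=f(d)\psi(c_a)$ for every monotone weight $f$. Hence $f-f(d)g$ is a coboundary. By the first paragraph there is no marker, which proves (a).

**Case 2: $d\equiv d^2$.** Let $w$ be a closed walk at $o$. Inserting $d_v$ after each arc with head $v$ shows that $w\le d$.

Each arc $a$ from $u$ to $v$ has a return $\bar\pi_vd\pi_u$ that makes a positive closed walk. By nesting, $ww'$ is positive for some closed walk $w'$ at $o$. Since $w'\le d$, the walk $wd$ is positive, and so $dwd\equiv d$.

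Consequently $d_vwd_v\equiv d_v$ for every closed walk $w$ at $v$, and $d_v$ is the greatest such walk. Call a closed walk at $v$ *full* if it is equivalent to $d_v$. If $x^2$ is full, then $x^2\equiv x^4$, so $x$ is full by (O3). We need two more facts.

- *Rotations of a full walk are full.* Let $xy$ be full at $u$, where $x$ ends at $v$. Then $(yx)^2\equiv e$, where $e=yd_ux$ is positive. Using $dwd\equiv d$ twice gives $e\equiv ed_ve\ge d_v$.
- *A product $xy$ of closed walks at $v$ is full if and only if one factor is.* If $x$ is full, then $xy\equiv d_vd_vy$, which is a rotation of the full walk $d_vyd_v$. If $y$ is full, rotate first. Conversely, if $xy$ is full, so is the square of the greater factor.

Put $g(a)=1$ if all closed walks through $a$ are full, and $g(a)=0$ otherwise. Let $W$ be a nonempty walk with $g(W)=0$. Nesting non-full closed walks through its arcs gives a return $R$ such that $WR$ is not full. If $W$ is closed, then $W$ is not full. If $a\le W$ has the same ends, then $aR$ is not full, so $g(a)=0$. Thus $g$ is a positive marker, with $g(d)\ge1$.

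Deleting a cycle from a non-full walk leaves it non-full. So $g(a)$ is decided by the least closed walk through $a$ with at most $N$ arcs, which dynamic programming finds by (O1). ∎

**Lemma 5.** *Let $0<\varepsilon\le1/(2n_0)$.*

- *(a) A cyclic sequence of at most $n_0$ constraints, none of them a link, is $\varepsilon$-sound if some admissible weight on its ring has $\sum\kappa^\varepsilon>0$.*
- *(b) An $\varepsilon$-sound set cannot contain a Max-promise $(\alpha,A,\gamma)$ and a Min-promise $(\alpha,A',\gamma)$ with $A\le A'$. In particular, the two labelling rules at depth $D$ never conflict.*

*Proof.* (a) The given weight is not a coboundary, so the claim is immediate in case (a) of Lemma 4. Otherwise assume, by duality, that the markers are positive. The given marker is nonzero on the closed walk formed by the constraints. By condition 1, so is every marker $g$. Hence $\sum\kappa_g^\varepsilon\ge1-2n_0\varepsilon\ge0$.

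(b) Let $a,a'$ be the arcs labelled $A,A'$. On the ring of the two constraints, an admissible weight $f$ gives the sum
$$f(a)-f(a')-\varepsilon f(a\bar a)+\varepsilon f(a'\bar a').$$
By Lemma 3, $f(a)-f(a')$ and the last two terms are all $\le0$. If they all vanish, $f$ is a coboundary. So the sum is negative for the weight of Lemma 4.

A conflict at depth $D$ would give an edge that is safe for both players. The two majorities would share an index $l$, producing such a pair of promises. ∎

No single real weight describes the order on all subgraphs. The next lemma provides a weight that is close to an admissible one on each subgraph, at the scale of that subgraph.

Write $\|r\|_K$ for the largest absolute value of $r$ on the arcs of $K$. We say that $r$ is *$\xi$-faithful* if the following holds for every connected subgraph $K$ containing an edge that is not a link: $\|r\|_K>0$, and some admissible weight $f$ on $K$ satisfies $\|r-f\|_K\le\xi\|r\|_K$.

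We use the following sensitivity theorem [CGST86]. Consider a linear program $\max\{\Phi(p):Ap\le c\}$ in $N$ variables, with $A$ totally unimodular. Suppose each entry of $c$ changes by at most $\delta$ and both optima are finite. Then every old optimal solution is within $N\delta$, in each coordinate, of a new one.

**Lemma 6.** *Let $H$ have at most $N$ points and at most $N$ edges. Suppose each edge has at most one constraint $a$, with a margin $\varepsilon_a\in[\xi,1/4]$, and assume the following.*

- *Every simple cycle of constraints avoids links, and has $\sum\kappa_f^{2\varepsilon_a}(a)\ge0$ for all admissible weights $f$ on its ring.*
- *The linear form $\Phi$ is bounded above on the potentials that satisfy the link constraints with weight zero.*

*In time polynomial in the input size and $1/\xi$, we can compute a weight $f$ that is zero on links, and a potential $p$, with two properties. The potential $p$ maximises $\Phi$ subject to $f_p$ satisfying all constraints, and $f_p$ is $\xi$-faithful.*

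*Proof.* Put $\Theta=100N/\xi$, $\delta_t=(5N^2\Theta)^{-t}$ and $\theta_t=\Theta\delta_t$. We work in phases, starting with $f_0=0$, $p_0=0$ and all edges *live*. Write $r_t=(f_t)_{p_t}$. After phase $t$ we maintain three properties.

- The potential $p_t$ is optimal for $f_t$.
- Live arcs have $|r_t|\le\theta_t$.
- On each live component, $f_t$ is within $\delta_t$ of a monotone weight of the contracted component.

*New weights.* In phase $t$, consider each live component with an edge that is not a link. Apply Lemma 4 to its contraction, obtaining $g$ and $d$.

The weight $f_{t-1}$ is within $\delta_{t-1}$ of a coboundary plus $\lambda_0g$, for some $\lambda_0\ge0$. In case (b) we take $\lambda_0=0$. The walk $d$ lifts to a live closed walk of at most $2N^2$ arcs, so $\lambda_0+\delta_{t-1}\le3N^2\theta_{t-1}$.

Compute an approximation $\tilde g$ with error at most $\delta_t/(12N^2\theta_{t-1})$. By linear programming, find $\lambda\in[\delta_{t-1},3N^2\theta_{t-1}]$ and a potential $\phi$ on the contraction such that $(\lambda\tilde g)_\phi$ is within $4\delta_{t-1}$ of $f_{t-1}$. The choice $\lambda=\lambda_0+\delta_{t-1}$ shows that this is feasible.

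Round $(\lambda\tilde g)_\phi$ to multiples of $\delta_t/4$. For each constraint $a$ of the component that is not a link, add $\delta_t/2$ to its weight and subtract $\delta_t/2$ from that of $\bar a$. This defines $f_t$ on the component. All other weights are unchanged.

On the component, $f_t$ is within $\delta_t$ of the admissible weight $(\lambda g)_\phi$, and each constraint costs at least as much under $f_t$. Also $|f_t-f_{t-1}|\le5\delta_{t-1}$.

*Feasibility.* We show that every simple cycle of constraints has nonnegative cost under $f_t$. If all its edges are live, this follows from the hypothesis and the previous paragraph.

Otherwise, let $s<t$ be the first phase after which one of its edges was no longer live. Then some arc of these edges has $|r_s|>\theta_s$, and $r_s$ satisfies the constraints. By (1), $\sum\kappa^0_{r_s}\ge\xi\theta_s=100N\delta_s$. On the cycle, $r_s$ is within $\delta_s$ of an admissible weight, so $\sum\kappa_{r_s}^{2\varepsilon_a}\ge-N\delta_s$.

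Since $\kappa^{\varepsilon_a}$ is the average of $\kappa^0$ and $\kappa^{2\varepsilon_a}$, the cycle cost at least $49N\delta_s$ in phase $s$. Each weight has changed by at most $10\delta_s$ since then, so the cost is still positive.

*New potential.* The constraint matrix is an incidence matrix. By the sensitivity theorem, there is an optimal $p_t$ within $5N\delta_{t-1}$ of $p_{t-1}$. We compute one at a vertex of the resulting polytope. Every live edge with an arc such that $|r_t|>\theta_t$ now ceases to be live.

We have $|f_t(d)|\ge\delta_{t-1}/2$, so some arc on the lift of $d$ has $|r_t|\ge\delta_{t-1}/(4N^2)>\theta_t$. Hence each phase removes a live edge. In case (b), every edge with a marked arc is removed, because $|r_t(a\bar a)|\ge\lambda-2\delta_t>2\theta_t$. The three properties are therefore restored.

After at most $N$ phases only links are live, and we stop. By rounding and total unimodularity, all weights and potentials have polynomial bit length.

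*Faithfulness.* Given $K$, let $s$ be the first phase that removes one of its edges. On $K$, the weight $r_s$ is within $\delta_s$ of an admissible weight, and $\|r_s\|_K>\theta_s$. Later phases change each reduced weight by at most $30N\delta_s$ in total. The final error is thus at most $31N\delta_s$, and the final norm is at least $70N\delta_s/\xi$. ∎

We now check that the recursion is well defined.

**Lemma 7.** *If $\Pi$ is $\varepsilon_i$-sound, then Lemma 6 applies in step 1, and $\Pi'$ is $\varepsilon_{i+1}$-sound.*

*Proof.* The link constraints give $\Phi\le0$. No constraint enters a Max-gadget or leaves a Min-gadget. So a simple cycle of constraints lies in $\Pi$ or in one gadget.

Cycles in $\Pi$ are $2\varepsilon$-sound. For a cycle $c$ in a Max-gadget, Lemma 3(c) gives $\sum\kappa_f^{2\varepsilon'}\ge(1-4k\varepsilon')f(c)\ge0$. Hence Lemma 6 applies. Let $r$ be the resulting reduced weight.

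*Claim: if a Max-expert bets on $j$, every test arc from $z_j$ is satisfied with margin $\varepsilon'$.*

The flow provides a simple path $a_1\cdots a_m$ of tight constraints from $z_0$ to $z_j$, with $m\le k$. Suppose that a test arc $a_{m+1}$ from $z_j$ is not satisfied. Let $a$ be the arc of the corresponding promise $(\alpha,A,\gamma)$.

Let $K$ consist of these edges and the link at $z_0$. Scale so that $\|r\|_K=1$, and take an admissible weight $f$ within $\xi$ of $r$. Let $x\ge-\xi$ be the $f$-weight of the link arc from $z_0$ to $\alpha$. Let $W$ be the walk from $\alpha$ to $\gamma$ along the link and $a_1,\dots,a_{m+1}$. Put $\sigma=f(W\bar a)$.

We have $W\ge a$ by the definition of test arcs. Lemma 3 gives
$$f(W)\ge f(a),\qquad 0\le f(a\bar a)\le\sigma,\qquad 0\le f(a_l\bar a_l)\le2\sigma.$$
Since $a$ is satisfied, $f(a)\ge\varepsilon f(a\bar a)-\xi$, and hence $f(W)\ge\varepsilon\sigma-\xi$. Each $a_l$ is tight or unsatisfied, so $f(a_l)\le2\varepsilon'\sigma+\xi$. Therefore
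$$\varepsilon\sigma-\xi\le f(W)\le-x+\varepsilon\sigma/2+(k+1)\xi.$$
This gives $\sigma\le\xi/\varepsilon'$ and $|x|\le(k+2)\xi$.

It follows that $f(a_l)\le3\xi$ for all $l$. By tightness, $f(a_l)\ge-\xi$ for $l\le m$. Together with $-\xi\le f(a)\le f(W)$, these bounds show that $a$ and all the $a_l$ have $|f|\le4(k+1)\xi\le\xi/\varepsilon'$. Their opposite arcs have $|f|\le3\xi/\varepsilon'$. So $\|r\|_K\le4\xi/\varepsilon'<1$, a contradiction. This proves the claim, and its dual holds as well.

Each constraint of $\Pi'$ now corresponds to a walk of at most three arcs in $H$. One of these arcs is satisfied with margin $\varepsilon'$, and the others are link arcs with $r\ge0$. Indeed, a link is traversed against its constraint only when it carries flow, in which case it is tight.

A closed walk of at most $n_0$ constraints of $\Pi'$ thus gives a closed walk of at most $3n_0$ arcs in $H$. Let $K$ be its subgraph. Since $\kappa^{\varepsilon'/2}$ is the average of $\kappa^0$ and $\kappa^{\varepsilon'}$, inequality (1) gives
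$$\sum\kappa_r^{\varepsilon'/2}\ge\varepsilon'\|r\|_K/2>3n_0\,\xi\|r\|_K.$$
By faithfulness, the sum is positive for some admissible weight on $K$. Contract the links and pull this weight back to the ring. The sum is unchanged, so Lemma 5(a) applies with $\varepsilon'/2=\varepsilon_{i+1}$. ∎

The next lemma bounds the size of the computation, whether or not a run is correct.

**Lemma 8.** *Every list has at most $n^{30}$ words. The logarithms of the number of candidates for a list, and of the number of experts in a call, are $o(\log^2n)$. Each run takes time $n^{O((\log n)^{4/5})}$.*

*Proof.* A run makes at most $T^{D+1}=n^{20+o(1)}$ calls, each with at most $2n_0^2$ promises. It therefore hits at most $n^{23}$ cells at each depth. A round has at most $n^{26}$ heavy cells, so the $n^3$ rounds insert at most $n^{29}$ words.

There are thus $n^{O(k)}$ candidates and $n^{O(k^2)}$ experts, where $k^2=O((\log n)^{4/5})$. The graph $H$ and its circuits can be enumerated in time $n^{O(k^2)}$.

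List words have length at most $(k+1)^D=n^{O(1)}$. Labels of opposite arcs grow by at most $k+1$ list words per depth. Also $1/\xi=n^{O(1)}$. The flows are basic, so the common denominator of the wealths at most doubles with each probe. Lemma 6 now gives the time bound. ∎

It remains to explain why most runs are correct. Fix a positional strategy $\tau$ of Max that wins from all of $S=S^+$. Edges consistent with $\tau$ do not leave $S$, and all nonempty closed walks that they form in $S$ are positive.

Given the current lists, we define words $A_i(u,v)\in L_i(u,v)$ for $u,v\in S$, by downward induction on $i$.

- $A_D(u,v)$ is the least colour of an edge from $u$ to $v$ that is consistent with $\tau$, or $\top$ if there is none.
- For $1\le i<D$, let $B_i(u,v)$ be the least product of between $1$ and $k+1$ words $A_{i+1}$ along a sequence of vertices of $S$ from $u$ to $v$. It is a candidate. Let $A_i(u,v)$ be the least word of $L_i(u,v)$ that is $\ge B_i(u,v)$.

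By induction, $A_i(u,v)$ is equivalent to $\top$ or is at least the label of a nonempty walk from $u$ to $v$ consistent with $\tau$. So the product of the words $A_i$ along any cyclic sequence of vertices of $S$ is positive.

A run is *faulty at depth $i$*, where $1\le i<D$, if a call at that depth receives a Max-promise from a point over $u\in S$ to a point over $v\in S$ whose word $A$ satisfies
$$B_i(u,v)<A\le A_i(u,v),$$
or if the dual happens for a fixed winning strategy of Min.

**Lemma 9.** *A run that is not faulty at any depth labels $(v,0)$ with $1$ for all $v\in S^+$, and with $-1$ for all $v\in S^-$.*

*Proof.* Consider a call at depth $i$ and a point $\alpha$ over $u\in S$. For $v\in S$ and $1\le l\le i$, say that $\alpha$ *covers* $(v,l)$ if there is a Max-promise $(\alpha,A,(v,l))$ with $A\le A_i(u,v)$. Put
$$\omega_\alpha(v)=b^{\,\#\{l\,:\,\alpha\text{ does not cover }(v,l)\}}.$$
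Call $\alpha$ *light* if $\sum_{v\in S}\omega_\alpha(v)\le n2^i$. At depth $0$, all points over $S$ are light. We prove by downward induction on $i$ that light points receive the label $1$. The statement for Min is dual.

At depth $D$ we have $n2^D<b^{D/2}$. So, for every $v\in S$, a light point covers $(v,l)$ for a majority of $l$. Every edge from $u$ that is consistent with $\tau$ is then Max-safe, and the label is $1$.

Now let $i<D$ and let $\alpha$ be light. Let $\mu$ be the probability distribution on $S$ proportional to $\omega_\alpha$. Draw $s_1,\dots,s_k$ independently from $\mu$, and put $s_0=u$ and $P_{jl}=A_{i+1}(s_j,s_l)$. This defines a random Max-expert $E$, whose gadget has only positive cycles. The randomness is used only in the analysis.

Fix one probe. For a point $\beta$ over $S$, let $X(\beta)$ be the set of $v\in S$ such that $\beta$ does not cover $y_v$ in the recursive call. Call $\beta$ *good* if $\mu(X(\beta))\le1/b$.

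Suppose $\alpha$ covers $(v,l)$ at depth $i$, through a promise with word $A$. Since the run is not faulty, $A\le B_i(u,v)$. This has two consequences.

- We have $A\le A_{i+1}(u,v)$, so $\alpha$ still covers $(v,l)$ in the recursive call.
- For each $j\ge1$, the expert $E$ has a test arc from $z_j$ to $(v,l)$ with label $A_{i+1}(s_j,v)$. If $E$ bets on $j$, then $y_{s_j}$ covers $(v,l)$ in the recursive call.

Let $\beta$ be $\alpha$, or a point $y_{s_j}$ such that $E$ bets on $j$. If $\beta$ is good, its total mass in the recursive call is at most
$$\bigl(1+b\,\mu(X(\beta))\bigr)\sum_v\omega_\alpha(v)\le n2^{i+1}.$$
So $\beta$ is light there, and it receives the label $1$ by induction.

Put $\eta=k(1-1/b)^{k-1}$, which is at most $1/40$ for large $n$. If $E$ bets on $j$, step 3 ensures that no $s_l$ with $l\ge1$ and $l\ne j$ lies in $X(y_{s_j})$. The sets $X(\cdot)$ do not depend on our draw. So the probability that $E$ bets on some $j$ with $y_{s_j}$ not good is at most $\eta$.

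Similarly, if $x_{E,0}>0$, then none of $s_1,\dots,s_k$ lies in $X(\alpha)$. When $\alpha$ is not good, this has probability at most $\eta$.

Step 4 always multiplies $w_E$ by at least $1/2$. Except with probability $\eta$, it multiplies $w_E$ by at least $1$. If $\alpha$ is not good, then except with probability $2\eta$ the expert stakes all its wealth and wins, so the factor is $3/2$. Hence $\mathbb E\log w_E$ decreases by at most $\eta$ at any probe, and increases by at least $1/2$ when $\alpha$ is not good.

Flow is conserved at each $y_v$, so step 4 preserves the total wealth. By Lemma 8, $\log w_E=o(T)$ for every expert. If $\alpha$ failed to be good in a majority of the probes, we would have $\mathbb E\log w_E\ge T/4-\eta T/2\ge T/5$, a contradiction. So a majority of the recursive calls label $\alpha$ with $1$. ∎

**Lemma 10.** *The fraction of runs that are faulty at some depth is $o(1)$.*

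*Proof.* Fix a call to $\mathsf{Learn}(i)$ with $i\ge1$. The lists $L_{i+1},\dots,L_D$ do not change during it. Hence neither the candidates for $L_i$ nor the words $B_i$ change.

Call a pair $(u,v)\in S\times S$ *open* if $B_i(u,v)<A_i(u,v)$, and associate with it the cell containing $B_i(u,v)$. Define open pairs in $S^-\times S^-$ dually. There are at most $n^2$ open pairs. A run that is faulty at depth $i$ hits the cell of an open pair.

In a round in which no such cell is heavy, at most a fraction $n^2\cdot n^{-3}$ of the runs are faulty at depth $i$.

When the cell of an open pair is heavy, inserting the median either closes the pair or at least halves the number of candidate classes below the top of its cell. By Lemma 8, this happens at most $\log^2n$ times for each pair. So at most $n^2\log^2n$ of the $n^3$ rounds have such a heavy cell.

All rounds contain the same number of runs. The fraction of runs that are faulty at depth $i$ is therefore at most $(1+\log^2n)/n$. Summing over the depths proves the lemma. ∎

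*Proof of Theorem 1.* By Lemmas 9 and 10, a majority of the runs find the winning regions. There are $n^{3(D-1)}=n^{O(\log n/\log\log n)}$ runs. By Lemma 8, the cost of each run and of each list update is $n^{O((\log n)^{4/5})}$. Section 6 recovers the strategies with at most $n$ further executions. ∎

## 5 Pseudocode

Both players' lists, experts and promises are processed together.

```
Solve(G):
    initialise the lists L_D from the edges of G
    Learn(D-1)
    return, for each v, the majority label of (v,0) over all runs

Learn(i):
    if i = 0: record Search(0, empty set) and return
    reset the lists L_i
    repeat n^3 times:
        Learn(i-1)
        insert a median candidate in each heavy cell of L_i

Search(i, Π):
    if i = D: return the labels given by the safe edges
    build the experts and the graph H; set all wealths to 1
    repeat T times:
        compute weights, a potential and a flow (Lemma 6)
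        form Π' from the flow
        ℓ := Search(i+1, Π')
        settle the bets according to ℓ
    return the majority labels
```

## 6 Variants

### Computing strategies

Examine the edges leaving Max's vertices one at a time. Delete an edge if its source has another outgoing edge and the deletion leaves $S^+$ unchanged.

The final game has a positional strategy winning from $S^+$. Any remaining edge of Max that this strategy does not use would have been deleted when it was examined. So the remaining edges form that strategy. The dual procedure, started from the original game, gives Min's strategy.

### Totally ordered groups

Let the colours be elements of a group with a total order that is invariant under multiplication on both sides. Let Max win when the products of the prefixes of the play contain an infinite strictly increasing subsequence. Up to reversing the order, this is the objective of [Koz22], where it is shown to be prefix-independent and bipositional.

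Comparing products gives a word order, with (O3) following from cancellation. Theorem 1 therefore solves these games with $n^{O(\log n/\log\log n)}$ multiplications and comparisons, in any such group.

## 7 Discussion

Theorem 1 needs prefix-independence and an oracle comparing words. We do not know whether the same bound holds when one can only solve one-player games, or for bipositional objectives that depend on prefixes. The constants are large, and we make no practical claim.

The main question we leave open is polynomial time. The dominant cost comes from $\mathsf{Learn}$, which discards the lists at one depth whenever those at the next depth change. Ohlmann [Ohl26] points to this kind of loss as the main weakness of Zielonka's recursion. A polynomial algorithm along these lines would have to preserve what the lists have learnt across such changes.

## References

- [AR17] B. Aminof and S. Rubin. First-cycle games. *Information and Computation* 254, 2017.
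- [BV05] H. Björklund and S. Vorobyov. Combinatorial structure and randomized subexponential algorithms for infinite games. *Theoretical Computer Science* 349, 2005.
- [CDFJLP19] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić and P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. *SODA*, 2019.
- [CGST86] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.
- [CJKLS17] C. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.
- [Com26] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
- [EM79] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
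- [GKK88] V. Gurvich, A. Karzanov and L. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics* 28, 1988.
- [GZ05] H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.
- [Höl01] O. Hölder. Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53, 1901.
- [Koz20] A. Kozachinskiy. Continuous positional payoffs. arXiv:2012.09047, 2020.
- [Koz22] A. Kozachinskiy. Energy games over totally ordered groups. arXiv:2205.04508, 2022.
- [LXF26] T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
- [OAI26] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
- [Ohl26] P. Ohlmann. A symmetric recursive algorithm for mean-payoff games. arXiv:2603.07555, 2026.
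- [Par19] P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS*, 2019.
- [Tar85] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 1985.
- [Zie98] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
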